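# Non-parametric targeted Bayesian synthesis of many studies: how large must they be, and how much must they report?

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted Bayesian learning requires a prior only for the parameter of interest, so the posterior of one study can serve as the prior of the next. We determine when evidence about a class proportion can be accumulated in this way without loss, and what smaller studies must exchange instead.

There are $K$ studies of $N$ units each, and $n=KN$. The class and labeling probabilities are bounded away from zero and one and have known Hölder smoothness $\alpha$ and $\beta$, with $\alpha+\beta>d/2$. The density of the $d$ features is bounded above and below. Results are uniform over this model, and thresholds hold up to powers of $\log n$. Let $k_n=n^{d/\{2(\alpha+\beta)\}}$.

If the studies share only the class proportion, a product of Gaussian likelihoods satisfies an efficient Bernstein–von Mises theorem when $N$ exceeds $k_n$. Below that size, no estimator is $\sqrt n$-consistent, even with all the raw data.

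Suppose instead that studies below that size sample one population and share a random seed. If they report independently, $1+N^{1-2\min(\alpha,\beta)/d}+k_n/K$ bits per study are necessary and sufficient for efficiency. If they interact, $k_n/K$ bits are necessary for any number of rounds, and $1+k_n/K$ suffice when $\max(\alpha,\beta)\ge d/2$. For the least favorable division of the data, we find the exact exponent of the report length in both cases, for all $\alpha+\beta>d/2$. Polylogarithmic reports suffice for every division if and only if $\alpha+\beta\ge d$ with interaction, and if and only if $\min(\alpha,\beta)\ge d/2$ without it.

## 1 Introduction

A central appeal of Bayesian inference is that knowledge accumulates: each study turns the current belief into a new one, and the result agrees with a joint analysis of all the data. That guarantee concerns beliefs about the whole data distribution. Scientific beliefs, and the publications that convey them, usually concern a few numbers. Bissiri et al. (2016) showed how to update a belief about a risk minimizer alone. Díaz, Savenkov and Kamel (2019) treated pathwise differentiable parameters through the likelihood of an estimated least favorable submodel, and proved that the resulting targeted posterior is asymptotically efficient. Javurek et al. (2026) pursue a related approach with orthogonal losses.

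These results concern one study. They leave open whether a belief about the target is enough to carry knowledge between studies. A bias that is negligible in each study need not be negligible in their combination, as in the problem of Neyman and Scott (1948). Removing it may require information about nuisance functions that no study has reported.

In this paper we answer this question for the class proportion in unlabeled data, under the Hölder model of §2 and up to logarithmic factors. Theorem 1 finds the critical study size, above which it suffices to pass on a posterior for the target. Theorems 2 and 3 concern smaller studies of a common population, and bound the number of bits they must report with and without interaction. These bounds match for independent reports. For interactive reports they match when one nuisance function has smoothness at least $d/2$, and in general for the least favorable study size. Corollary 1 shows a consequence for double robustness. In the required report length, smoothness beyond $d/2$ in one nuisance function offsets a shortfall in the other only if studies can read each other's reports.

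For a single dataset, the boundary for $\sqrt n$-estimation of this type of parameter is $\alpha+\beta=d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). Work on federated inference and data fusion constructs estimators from particular summaries (Hu et al., 2022; Xiong et al., 2023; Huang et al., 2025). Limits on the number of subsamples are known for particular averaging estimators (Volgushev et al., 2019). Lower bounds over all communication schemes are available for parametric estimation (Zhang et al., 2013; Braverman et al., 2016), function estimation (Zhu and Lafferty, 2018; Barnes et al., 2020) and testing (Diakonikolas et al., 2019; Szabó et al., 2023). Butucea et al. (2023) found a benefit of interaction for quadratic functionals under local privacy. We know of no earlier sharp communication bounds for efficient estimation of a doubly robust functional.

Several tools are borrowed. We estimate the two nuisance functions on separate samples and undersmooth them, as in Newey and Robins (2018). Publishing a pilot sample, and reporting only observations in a random part of the sample space, both appear in Diakonikolas et al. (2019). Our sum over resolutions follows multilevel Monte Carlo (Giles, 2008). The lower bounds use perturbations of the kind in Robins et al. (2009) and an inequality of Hadar et al. (2019). The main new step is an integration by parts that separates what studies can learn internally from what they must communicate.

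The application of Díaz et al. illustrates the problem. They estimated the proportion of strokes of undetermined source that have a cardiac origin, using one hospital registry and a prior taken from earlier research. Our results describe what happens when many registries continue that process.

## 2 Inferential problem

Let $X$ be a vector of features, $Y\in\{0,1\}$ a class, and $L$ the indicator that the class is recorded. One observation is $Z=(X,L,LY)$. Write
$$m(x)=E(Y\mid L=1,X=x),\qquad g(x)=P(L=1\mid X=x),\qquad r=P(L=1).$$
The target is $\theta=E\{m(X)\mid L=0\}$. It equals $E(Y\mid L=0)$ when labels are missing at random.

Fix known constants $\alpha,\beta>0$ and $0<c\le1/4$. The model $\mathcal M$ is defined by the following assumptions, which hold throughout.

**A1 (Overlap).** $X$ has a density on $[0,1]^d$ with values in $[c,1/c]$. The functions $m$ and $g$ take values in $[c,1-c]$.

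**A2 (Smoothness).** The Hölder norms $\|m\|_{C^\alpha}$ and $\|g\|_{C^\beta}$ are at most $1/c$, and $s=\alpha+\beta>d/2$.

The density of $X$ need not be smooth. The efficient influence function (Hahn, 1998) is
$$\lambda(Z)=\frac1{1-r}\Big[L\frac{1-g(X)}{g(X)}\{Y-m(X)\}+(1-L)\{m(X)-\theta\}\Big].$$
Its variance $\tau^2$ is bounded away from zero and infinity on $\mathcal M$.

There are $K$ independent studies. Study $t$ observes $N$ independent units from $P_t\in\mathcal M$, and all $P_t$ have the same $\theta$. We speak of a *common population* when all $P_t$ are equal. Put
$$n=KN,\qquad \ell=\log n,\qquad k_n=n^{d/(2s)},\qquad \alpha_1=\min(\alpha,\beta),\qquad \alpha_2=\max(\alpha,\beta).$$
Limits are along arbitrary sequences $(K,N)$ with $n\to\infty$. All order symbols are uniform over the distributions under consideration.

**Reports.** Each study may publish at most $B\ge1$ bits. Computation is unrestricted, and all studies see a random seed that is independent of the data.

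- With *independent reports*, each report depends only on that study's data and the seed. This is the setting of meta-analysis.
- With *interactive reports*, bits are posted one at a time and may depend on all earlier bits. The earlier bits and the seed determine who posts next and when posting ends.
- *Sequential reports* are the interactive special case in which the studies publish once each, in order.

**Efficiency.** Let $\mathcal I=N\sum_t\tau_t^{-2}$. A data-dependent distribution $\Pi_n$ for the target is *efficient* if
$$\sup E\,\Big\|\Pi_n-\mathcal N\Big(\theta+\mathcal I^{-1}\sum_{t,i}\tau_t^{-2}\lambda_t(Z_{ti}),\ \mathcal I^{-1}\Big)\Big\|_{TV}\to0. \tag{1}$$
For a common population, this is the usual Bernstein–von Mises limit for the pooled sample, with variance $\tau^2/n$.

We say that *$\sqrt n$-estimation fails* for a class of procedures if there is $z_n\to\infty$ such that every estimator in the class satisfies
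$$\sup\Pr(\sqrt n\,|\hat\theta-\theta|>z_n)\ge 1/2-o(1).$$
Taking the median of $\Pi_n$ shows that this rules out (1).

## 3 Non-parametric efficient estimation within a study

Averaging over studies reduces variance but not bias. We therefore construct a statistic whose mean can be controlled very precisely. All proofs are in the supplementary materials.

### 3.1 Preliminaries

Let $\langle h,h'\rangle=E\{Lh(X)h'(X)\}$, and let $Q$ be the corresponding measure on $[0,1]^d$. Denote the pairs $(LY,\,m)$ and $(1-L,\,(1-g)/g)$ by $(A_1,\mu_1)$ and $(A_2,\mu_2)$, ordered so that $\mu_i$ has smoothness $\alpha_i$. Then $E\{A_ih(X)\}=\langle\mu_i,h\rangle$, and
$$\psi=\langle\mu_1,\mu_2\rangle=(1-r)\theta.$$
Define
$$\Phi(h_1,h_2)=A_2h_1(X)+A_1h_2(X)-Lh_1(X)h_2(X),\qquad\Phi_0=\Phi(\mu_1,\mu_2).$$
Direct calculation gives
$$P\Phi(h_1,h_2)=\psi-\langle h_1-\mu_1,h_2-\mu_2\rangle,\qquad \Phi_0-\theta(1-L)=(1-r)\lambda. \tag{2}$$

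A *resolution* $k$ is a power of $2^d$, identified with the partition of $[0,1]^d$ into $k$ equal cubes. Let $H_k$ be the $L^2(Q)$ projection onto piecewise polynomials of degree at most $\lceil\alpha_2\rceil$. Put $\psi_k=\langle H_k\mu_1,H_k\mu_2\rangle$.

The density of $Q$ is bounded above and below, so these projections are uniformly bounded in the supremum norm. Taylor approximation and orthogonality give
$$\|\mu_i-H_k\mu_i\|_\infty\lesssim k^{-\alpha_i/d},\qquad|\psi-\psi_k|\lesssim k^{-s/d}. \tag{3}$$
Thus $k_n$ is the resolution at which the bias bound reaches $n^{-1/2}$.

### 3.2 Nearly unbiased nuisance estimates

Suppose $\nu$ units are available. In each cube, let $\phi$ be the vector of rescaled monomials, normalized so that $|\phi|\le1$. For a large constant $C_0$, put $p=\lceil C_0\ell\rceil$ and $q=\lfloor c\nu/(2kp)\rfloor$.

Divide the first $pq$ units in the cube into $q$ runs. On each run, apply the recursion of Widrow and Hoff (1960):
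$$z_0=0,\qquad z_j=z_{j-1}+\phi(X_j)\{A_{i,j}-L_j\phi(X_j)^\top z_{j-1}\},\qquad j\le p.$$
Estimate $\mu_i$ on the cube by the average of $\phi^\top z_p$ over the runs, or by zero if the cube has too few units.

We call a probability *overwhelming* if its complement is eventually smaller than every power of $1/n$.

**Lemma 1.** *Let $k\ell^2\le\nu\le n$. With overwhelming probability, this estimate equals a random function $h$ whose restrictions to the cubes are independent and which satisfies*
$$\|Eh-H_k\mu_i\|_\infty\le n^{-3},\qquad \max_{\text{cubes }D}E\sup_D|h-Eh|^2\lesssim \ell^3k/\nu.$$

We use only polynomially many such estimates, and identify each with its version $h$.

### 3.3 The statistic reported by a study

Let $k_0$ be the largest resolution not exceeding $N/\ell^9$. For now, assume $N\ge\ell^{C_1}$, where $C_1$ is large enough that $k_0^{2\alpha_1/d}\ge\ell^5$.

Study $t$ sets aside three groups of $\lceil N/\ell\rceil$ units. The first two give estimates $h_1$ and $h_2$ at resolution $k_0$. The third gives a uniformly consistent estimate $\omega_t$ of $\omega_t^*=\{(1-r_t)\tau_t^2\}^{-1}$, for example by histogram plug-in. We clip $\omega_t$ to a fixed compact subset of $(0,\infty)$ containing all possible values of $\omega_t^*$.

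Let $\mathbb P_t$ be the empirical distribution of the remaining units, and put
$$S_t=\mathbb P_t\Phi(h_1,h_2),\qquad O_t=\mathbb P_t(1-L).$$
The next lemma also allows $h_1$ to come from outside the study.

**Lemma 2.** *Let $h_1$ be computed at a resolution $k\ge k_0$ from $\nu$ units with law $P_t$, where $k\ell^8\le\nu\le n$. Suppose these units are distinct from those used for $h_2$ and $\mathbb P_t$. Then*
$$S_t-\mathbb P_t\Phi_0=\psi_k-\psi+\zeta+\rho_t+O(n^{-3}),$$
*where $\zeta=-\langle h_1-Eh_1,Eh_2-\mu_2\rangle$ has mean zero, and*
$$E\zeta^2\lesssim \ell^3k_0^{-2\alpha_2/d}/\nu+n^{-6},\qquad E(\rho_t\mid h_1)=0,\qquad E\rho_t^2\lesssim (N\ell)^{-1}.$$
*For the study's own $h_1$, we have $E\zeta^2\lesssim(N\ell)^{-1}$.*

## 4 Targeted Bayesian synthesis across studies

Fix a prior density $\pi$ that is continuous and positive on $(0,1)$. In the theorems, $C$ is a sufficiently large constant depending only on $\alpha,\beta,d,c$.

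### 4.1 Passing on the posterior

Each study multiplies the current belief by a Gaussian likelihood for the target. In any order, this yields
$$\Pi_n(d\vartheta)\propto\pi(\vartheta)\prod_t\exp\{N\omega_t(\vartheta S_t-\vartheta^2O_t/2)\}\,d\vartheta. \tag{4}$$

**Theorem 1 (Critical study size).** *Let $P_1,\dots,P_K$ range over all members of $\mathcal M$ that share a value of $\theta$.*

*(i) If $N\ge\ell^Ck_n$, then (4) is efficient. Independent reports of $O(\log n)$ bits suffice.*

*(ii) If $N\le\ell^{-C}k_n$, then $\sqrt n$-estimation fails, even for estimators that use all the raw data.*

Up to logarithms, one can therefore chain $N^{2s/d-1}$ such studies, and no more, without losing efficiency.

For a common population, the pooled raw data always permit efficient inference, by part (i) with $K=1$. The remaining question is how much of those data must be published.

### 4.2 Independent reports

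**Theorem 2 (Independent reports).** *Consider a common population in $\mathcal M$.*

*(i) An efficient posterior can be computed from independent reports if*
$$B\ge\ell^C\big(1+N^{1-2\alpha_1/d}+k_n/K\big).$$

*(ii) If $N\le\ell^{-C}k_n$ and*
$$B\le\ell^{-C}\big(N^{1-2\alpha_1/d}+k_n/K\big),$$
*then $\sqrt n$-estimation fails for all procedures based on independent reports.*

In part (i), each study reports $(S_t,O_t,\omega_t)$ and some of its units in randomly selected cubes. These units give an estimate $\hat\Delta$ of $\psi-\psi_{k_0}$, which is added to every $S_t$ in (4).

### 4.3 Interactive reports

**Theorem 3 (Interactive reports).** *Consider a common population in $\mathcal M$.*

*(i) An efficient posterior can be computed from sequential reports if*
$$B\ge\ell^C\big(1+N^{1-2\alpha_2/d}+k_n/K\big).$$

*(ii) If $N\le\ell^{-C}k_n$ and $B\le\ell^{-C}k_n/K$, then $\sqrt n$-estimation fails for all interactive procedures, with any number of rounds.*

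In part (i), the first few studies publish a pilot sample. Later studies use it to estimate the rougher nuisance function, and estimate the smoother one themselves. When $\alpha_2\ge d/2$, the two parts match up to logarithms.

### 4.4 The least favorable division of the data

For a common population, let $\kappa_{\rm ind}$ be the infimum of those $\kappa>0$ for which independent reports of $\lceil n^\kappa\rceil$ bits permit efficiency along every sequence $(K,N)$. Define $\kappa_{\rm int}$ in the same way for interactive reports.

**Corollary 1.** *For all $\alpha,\beta>0$ with $\alpha+\beta>d/2$,*
$$\kappa_{\rm ind}=\frac{(d/2-\alpha)_++(d/2-\beta)_+}{\alpha+\beta},\qquad \kappa_{\rm int}=\frac{\{(d/2-\alpha)+(d/2-\beta)\}_+}{\alpha+\beta}.$$
*When an exponent is zero, polylogarithmically many bits per study suffice.*

The formulas differ only in where the positive part is taken. With interaction, a surplus of smoothness over $d/2$ in one function cancels a deficit in the other. With independent reports, any deficit makes the exponent positive, however smooth the other function is.

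## 5 Illustration

The table evaluates the results, ignoring logarithms.

| $(\alpha,\beta)$ | Critical study size | Studies that can be chained | $\kappa_{\rm ind}$ | $\kappa_{\rm int}$ |
|---|---|---|---|---|
| $(d,\ d)$ | $n^{1/4}$ | $N^{3}$ | $0$ | $0$ |
| $(d/4,\ 2d)$ | $n^{2/9}$ | $N^{7/2}$ | $1/9$ | $0$ |
| $(d/4,\ 5d/8)$ | $n^{4/7}$ | $N^{3/4}$ | $2/7$ | $1/7$ |
| $(d/3,\ d/3)$ | $n^{3/4}$ | $N^{1/3}$ | $1/2$ | $1/2$ |

In the second row, rate-optimal nuisance estimates have an error product of order $N^{-17/30}$. Each study therefore meets the rate condition of Díaz et al. That product bound makes the bias negligible after pooling only for $K\ll N^{2/15}$, whereas (4) remains efficient up to about $N^{7/2}$ studies.

Now take $K=N^4$ studies of one population with this smoothness. A meta-analysis needs about $\sqrt N$ bits from each. No fixed list of posterior moments or quantiles, reported to polynomial precision, permits the $\sqrt n$ rate. Studies that read their predecessors need only polylogarithmic reports.

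## 6 Discussion and extensions

One case remains unresolved. If both $\alpha$ and $\beta$ are below $d/2$, the term $N^{1-2\alpha_2/d}$ in Theorem 3(i) can dominate, and we have no matching lower bound for it. This gap does not affect Theorems 1 and 2 or Corollary 1.

The mean of an outcome missing at random is $E\{m(X)\}=E(LY)+(1-r)\theta$. Two further counts per study convert estimates of either parameter into estimates of the other. The common-population thresholds therefore apply to that mean as well.

Our procedures require known smoothness, and we have not optimized their logarithmic factors or assessed them in finite samples. Theorem 2(i) uses the shared seed. Below the critical size, the reports contain individual records, so short reports do not imply privacy.

## Supplementary materials

### S1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Extend the sample to an infinite i.i.d. sequence, and define $h$ from the first $pq$ units in each cube. The sequences of units in different cubes are independent, and each is i.i.d. Every cube has probability at least $c/k$. By Chernoff's bound, the first $\nu$ units supply all those required with overwhelming probability.

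For a cube $D$, put $\Sigma=E(L\phi\phi^\top\mid X\in D)$ and $z^*=\Sigma^{-1}E(A_i\phi\mid X\in D)$. Then $\phi^\top z^*=H_k\mu_i$ on $D$, and the eigenvalues of $\Sigma$ lie in $[c',1]$ for a constant $c'>0$. The recursion gives
$$Ez_p-z^*=-(I-\Sigma)^pz^*,$$
which proves the bias bound for large $C_0$.

Since $I-L\phi\phi^\top$ is a contraction, $|z_p|\le p$. Averaging $q$ independent runs gives $E\sup_D|h-Eh|^2\le p^2/q\lesssim\ell^3k/\nu$. ∎

**Proof of Lemma 2.** Define
$$\rho_t=(\mathbb P_t-P_t)\{\Phi(h_1,h_2)-\Phi_0\}-\langle h_1-\mu_1,h_2-Eh_2\rangle.$$
Then $E(\rho_t\mid h_1)=0$, and (2) gives
$$S_t-\mathbb P_t\Phi_0=\rho_t+\zeta-\langle Eh_1-\mu_1,Eh_2-\mu_2\rangle.$$
Up to $O(n^{-3})$, the last inner product is $\langle H_k\mu_1-\mu_1,H_{k_0}\mu_2-\mu_2\rangle$. This equals $\psi-\psi_k$ because $k\ge k_0$.

Lemma 1 and (3) give $\sup_xE\{h_i(x)-\mu_i(x)\}^2\lesssim\ell^{-5}$. Since $h_1$ and $h_2$ are independent, the first term of $\rho_t$ has second moment $O(\ell^{-5}/N)$.

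Given $h_1$, the second term is a sum of independent centered contributions from $k_0$ cubes. By Cauchy–Schwarz, its conditional variance is at most a constant times
$$\frac{\ell^4k_0}{N}\sum_DQ(D)\int_D(h_1-\mu_1)^2dQ\lesssim\frac{\ell^4}N\int(h_1-\mu_1)^2dQ.$$
The expectation of this bound is $O\{(N\ell)^{-1}\}$.

Finally, independence across the $k$ cubes gives $E\zeta^2\lesssim(\ell^3/\nu)\|Eh_2-\mu_2\|_\infty^2$. Lemma 1 and (3) complete the proof. ∎

### S2 Proofs of the upper bounds

**Lemma 3.** *Suppose the statistics used in (4) satisfy $S_t-\mathbb P_t\Phi_0=e_t+b_t$, where $\max_t|b_t|=o_P(n^{-1/2})$. Suppose the $e_t$ are centered and uncorrelated, have variance $O\{(N\ell)^{-1}\}$, and are jointly independent of the weights $\omega_t$. Then (4) is efficient. This remains true if a fixed set of $o(K)$ studies is omitted.*

*Proof.* The product in (4) is proportional to a normal density with mean $\sum\omega_tS_t/\sum\omega_tO_t$ and precision $N\sum\omega_tO_t=\mathcal I\{1+o_P(1)\}$. By (2),
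$$\omega_t(S_t-\theta O_t)=\tau_t^{-2}\mathbb P_t\lambda_t+(\omega_t-\omega_t^*)(1-r_t)\mathbb P_t\lambda_t+\omega_te_t+\omega_tb_t.$$
Summed over $t$, the second and third terms have mean zero and variance $o(K/N)$. Hence the last three terms sum to $o_P(K/\sqrt n)$. Restoring the omitted fraction $o(1)$ of the units changes the sum of the first terms by $o_P(K/\sqrt n)$.

This normal distribution is therefore within $o_P(1)$ in total variation of the one in (1). Multiplying by $\pi$ and renormalizing changes it by $o_P(1)$. Indeed, $\theta\in[c,1-c]$, the prior is uniformly continuous and positive on $[c/2,1-c/2]$, and the normal density is exponentially small outside that interval. ∎

**Rounding.** Reported statistics are rounded to precision $n^{-10}$. A reported unit consists of its index, $L$, $LY$, and the dyadic cube of side about $n^{-10}$ containing $X$. Each such item takes $O(\ell)$ bits. Membership in all cubes used below is preserved. Because the recursion in §3.2 is contractive, rounding changes its output by $O(n^{-8})$, and changes all final statistics by $o(1/n)$. We ignore it from now on.

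**Proof of Theorem 1(i).** Apply Lemma 2 with each study's own estimates, and put $e_t=\zeta+\rho_t$. These variables are independent across studies. For large $C$, (3) gives $\max_t|b_t|\lesssim k_0^{-s/d}+n^{-3}=o(n^{-1/2})$. Lemma 3 applies. ∎

**Common preparation for Theorems 2(i) and 3(i).** Let $k_1$ be the smallest resolution above $\ell k_n$, so that $\psi-\psi_{k_1}=o(n^{-1/2})$. Put
$$M=\big\lceil\ell^{C_2}(K+nN^{-2\alpha_i/d}+k_n)\big\rceil,$$
with $i=1$ for Theorem 2 and $i=2$ for Theorem 3. We choose $C_2$ large, and then choose $C$ large enough that $B\ge\ell^4M/K$ and $B\ge\ell^{C_1+2}$.

If $N<\ell^{C_1}$ or $M>n/\ell^2$, every study can publish all its units. Theorem 1(i) then applies to the pooled sample. If $k_0\ge k_1$, the preceding proof applies unchanged. We may therefore assume
$$N\ge\ell^{C_1},\qquad M\le n/\ell^2,\qquad k_0<k_1.$$
The last inequality implies that $K$ exceeds a positive power of $n$.

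**Proof of Theorem 3(i).** The first $\lceil K/\ell\rceil$ studies publish $M$ units in total, using $O(\ell^2M/K)$ bits each. Every later study computes the same $h_1$ at resolution $k_1$ from these units. It uses its own $h_2$ and reports $(S_t,O_t,\omega_t)$.

Lemma 2 applies with $\nu=M$. The variables $\rho_t$ are independent and centered given $h_1$, and hence uncorrelated. The term $\zeta$ is common to all studies, and for large $C_2$,
$$E\zeta^2\lesssim\ell^3k_0^{-2\alpha_2/d}/M+n^{-6}=o(1/n).$$
Apply Lemma 3 with $e_t=\rho_t$, omitting the pilot studies. ∎

**Proof of Theorem 2(i).** By Lemmas 2 and 3, it suffices to construct
$$\hat\Delta=\psi_{k_1}-\psi_{k_0}+o_P(n^{-1/2}).$$
For each resolution $k_0\le k<k_1$, put $\Delta_i=(H_{2^dk}-H_k)\mu_i$ and $a_k=k^{-\alpha_1/d}$. Then
$$\psi_{2^dk}-\psi_k=\langle\Delta_1,\Delta_2\rangle,\qquad\|\Delta_i\|_\infty\lesssim a_k.$$
Define
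$$\nu=\max\{M,\lfloor\min(k/a_k^2,\,n/5)\rfloor\},\qquad p_k=M/\nu,\qquad v=\ell^3k/\nu.$$
We have $\nu\ge2^dk\ell^2$ and $v\lesssim\ell^3(a_k^2+k/n)\lesssim1$.

*The reports.* Fix $5\nu$ unit indices, spread as evenly as possible over the studies, and divide them into five sets of size $\nu$. Using the seed, select each of the $k$ cubes independently with probability $p_k$. Each study reports those of the indexed units that fall in selected cubes.

For large $C_2$, we have $kp_k\ge k_0M/n\ge\ell^2$ and $M/K\ge\ell^2$. By Chernoff's bound, with overwhelming probability the selected cubes have total probability $O(p_k)$ and each study reports $O(M/K)$ units. There are $O(\ell)$ resolutions, so the reports fit in $B$ bits. On the exceptional event they are truncated.

*The estimator.* On the selected cubes, use the first four sets to estimate $\mu_1$ and $\mu_2$ at resolutions $k$ and $2^dk$, as in §3.2. Taking differences gives independent estimates $\hat\Delta_1$ and $\hat\Delta_2$. With the fifth set, form
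$$T_k=\frac1M\sum_i L_i\hat\Delta_1(X_i)\hat\Delta_2(X_i)\,1\{X_i\text{ is in a selected cube}\}.$$
Lemma 1 gives $ET_k=\langle\Delta_1,\Delta_2\rangle+O(n^{-3})$.

*Its variance.* Condition on the selection and the first four sets. The expected conditional variance of $T_k$ is $O\{(a_k^2+v)^2/M\}$. The conditional mean is $p_k^{-1}\sum_DJ_DG_D$, where $J_D$ indicates selection and $G_D=\int_D\hat\Delta_1\hat\Delta_2\,dQ$. These variables are independent, with
$$|EG_D|\lesssim a_k^2/k,\qquad\operatorname{var}(G_D)\lesssim v(a_k^2+v)/k^2.$$
The variance of the conditional mean is therefore at most a constant times
$$\frac{v(a_k^2+v)+(1-p_k)a_k^4}{kp_k}.$$
If $p_k<1$, then $\nu\le k/a_k^2$, so $a_k^2\le v$. Also $v/(kp_k)=\ell^3/M$. Consequently, for large $C_2$,
$$\operatorname{var}(T_k)\lesssim\ell^6(a_k^2+k/n)/M\lesssim (n\ell^3)^{-1}.$$
Take $\hat\Delta=\sum_kT_k$ and apply the triangle inequality in $L^2$ to its $O(\ell)$ terms. ∎

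### S3 Proofs of the lower bounds

Take $C\ge10$.

#### S3.1 Reduction to an experiment with signs

Choose a resolution $k\to\infty$ with $N\le k\le k_n/\ell^5$. Put
$$\delta=\ell^{1/4}n^{-1/2},\qquad a=\frac{k^{-\alpha_1/d}}{4\ell},\qquad b=\delta/a.$$
Since $s/d>1/2$, for large $n$ we have $b\le k^{-\alpha_2/d}/(4\ell)\le a$.

Let $\sigma\in[-1,1]^k$ and $u\in[0,b]$. In the *sign experiment*, each unit has a uniform cube index $j$, an independent uniform type in $\{1,2\}$, and a sign $\varepsilon\in\{-1,1\}$. The sign has mean $a\sigma_j$ for type 1 and $u\sigma_j$ for type 2.

Such a unit can be converted into an observation $Z$. Fix a smooth nonzero function $\varphi$, compactly supported inside the unit cube, bounded by one, and odd under a reflection of the cube. Let $\varphi_j$ be its copy on cube $j$. Assign type 1 to the rougher of $m,g$ and type 2 to the other. Draw $X$ uniformly on cube $j$, and then draw $L$ and $Y$ independently:

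- For the type assigned to $g$, their means are $\{1+\varepsilon\varphi_j(X)\}/2$ and $1/2$.
- For the type assigned to $m$, their means are $1/2$ and $\{1+\varepsilon\varphi_j(X)\}/2$.

Write $\gamma_m,\gamma_g$ for the amplitudes $a,u$ assigned to the two functions. The resulting $X$ is uniform, and on cube $j$,
$$g=\frac12+\frac{\gamma_g\sigma_j\varphi_j}4,\qquad m=\frac12+\frac{\gamma_m\sigma_j\varphi_j}{8g}.$$
Both perturbations of $1/2$ have Hölder norm $O(1/\ell)$ in their respective classes. The distribution therefore belongs to $\mathcal M$ for large $n$. Using $\int\varphi_j=0$, we obtain
$$\theta=\frac12-\frac{au}8\sum_j\sigma_j^2\int\frac{\varphi_j^2}g. \tag{5}$$

Thus $\theta=1/2$ at $u=0$. At $u=b$, we have $\theta\le1/2-c'\delta$ whenever $k^{-1}\sum\sigma_j^2\ge1/4$. This condition holds with probability tending to one under each law for $\sigma$ used below.

Since $\sqrt n\delta\to\infty$, it suffices to show that the laws of the available information at $u=0$ and $u=b$, averaged over $\sigma$, have total variation distance tending to zero.

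#### S3.2 Proof of Theorem 1(ii)

Give each study its own independent uniform $\sigma\in\{-1,1\}^k$. By the oddness of $\varphi$, the value (5) is the same for all studies.

Condition on cube indices and types. Consider a cube containing $q$ units of one study. Relative to uniform signs, their density is
$$E_{\sigma_j}\prod_i(1+\gamma_i\sigma_j\varepsilon_i),$$
where $\gamma_i\in\{a,u\}$ is the amplitude of unit $i$. Only terms of even degree survive the expectation.

The densities at $u=0$ and $u=b$ therefore agree if $q\le1$, and otherwise differ by at most $2^qab$. Both are at least $2^{-q}$. Their chi-squared divergence is at most $8^q\delta^21\{q\ge2\}$.

Since $q$ is binomial with mean $N/k\le1$, we have $E(8^q1\{q\ge2\})\lesssim(N/k)^2$. Summing over cubes and studies bounds the Kullback–Leibler divergence by a constant times
$$\delta^2KN^2/k=\ell^{1/2}N/k.$$
This tends to zero for $k\asymp k_n/\ell^5$. ∎

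#### S3.3 Integration by parts

For the remaining proofs, all studies share one $\sigma$, uniform on $[-1,1]^k$. By convexity of total variation, we may fix all auxiliary randomness. We may also condition on, and reveal, the *design*, meaning the cube indices and types of all units.

With overwhelming probability, no study has more than $\ell$ units in a cube, and no cube has more than $2n/k$ units in total. Fix such a design. Let $J$ be the number of ordered pairs of distinct units that share both a study and a cube. Over random designs, $EJ\le nN/k$.

Let $\Gamma$ denote everything published. Given $\sigma$, the variables
$$e_i=\frac{\varepsilon_i}{1+\gamma_i\sigma_{j(i)}\varepsilon_i}$$
are independent, centered and bounded by 2. Take any collection of units, and define within it
$$p_j=\prod_{i\text{ in cube }j}(1+\gamma_i\sigma_j\varepsilon_i),\qquad W_j=\sum_{i\text{ of type 2 in cube }j}e_i.$$
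The score for $u$ from this collection is $\sum_j\sigma_jW_j$. Put $w(x)=(1-x^2)/2$. The product rule gives
$$\sigma_jW_j=\xi_j+R_j, \tag{6}$$
where
$$\xi_jp_j=-\frac{\partial}{\partial\sigma_j}\{w(\sigma_j)W_jp_j\},\qquad R_j=w(\sigma_j)\sum_{\substack{i\ne i'\text{ in cube }j\\ i\text{ of type 2}}}\gamma_{i'}e_ie_{i'}.$$

The function $\xi_jp_j$ is centered in two ways. Its integral over $\sigma_j$ is zero because $w(\pm1)=0$. Its average over uniform signs is zero because that of $W_jp_j$ is zero for every $\sigma_j$.

#### S3.4 Proof of Theorem 3(ii)

We use the following result of Hadar et al. (2019, inequality (10)). Let $(x_j,y_j)$, $j\le k$, be i.i.d. pairs of uniform signs with correlation $\rho$. Let $\Gamma$ be the transcript of an interactive protocol, with private randomness allowed, between one party holding $x$ and another holding $y$. Then
$$\mathrm{KL}(P^\rho_{x,\Gamma}\,\|\,P^0_{x,\Gamma})\le\rho^2I(\Gamma;x,y),$$
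where $I$ denotes mutual information. We use natural logarithms.

For a finite transcript, drop $x$ on the left, divide by $\rho^2$, and let $\rho\to0$. The score at zero is $\sum_jx_jy_j$. Hence, for independent $x$ and $y$,
$$E\Big\{E\Big(\sum_jx_jy_j\,\Big|\,\Gamma\Big)\Big\}^2\le2I(\Gamma;x,y). \tag{7}$$

*Step 1: pairs within and between studies.* Let $F=F(\Gamma)$ take values in $[0,1]$, and apply (6) to all units. Since $F$ is a function of the signs, the first centering property gives $E(F\xi_j)=0$. Therefore
$$\frac d{du}E_uF=E_u\Big(F\sum_jR_j\Big).$$
Given $\sigma$, products $e_ie_{i'}$ for different unordered pairs are orthogonal. Pairs within a study thus contribute $O(a\sqrt J)$.

For the other pairs, put each study in a set $\mathcal A$ independently with probability $1/2$. The sum over these pairs is the average, over $\mathcal A$, of $4a\sum_jU_jV_j$, where
$$U_j=w(\sigma_j)\sum_{\substack{i\text{ of type 2 in cube }j\\ \text{from studies in }\mathcal A}}e_i,\qquad V_j=\sum_{\substack{i\text{ in cube }j\\ \text{from other studies}}}\frac{\gamma_i}ae_i.$$
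Fix $\mathcal A$ and $\sigma$ in Steps 2 and 3.

*Step 2: two parties.* Put $\Lambda=\ell\sqrt{n/k}$. Let $\tilde U_j$ be $U_j/\Lambda$ clipped to $[-1/4,1/4]$ and then centered. Define $\tilde V_j$ likewise. By Hoeffding's inequality, no clipping occurs with overwhelming probability. All the variables are polynomially bounded, so for large $n$,
$$\Big\|\sum_jU_jV_j-\Lambda^2\sum_j\tilde U_j\tilde V_j\Big\|_2\le1.$$

Given the data, draw independent signs $x_j,y_j$ with means $\tilde U_j,\tilde V_j$. Then $x$ and $y$ are independent and uniform. A party holding $x$ can generate the data in $\mathcal A$ from their conditional law, and a party holding $y$ can generate the rest. Together they can run the reporting protocol. By (7),
$$\Big|E\Big(F\sum_jU_jV_j\Big)\Big|\le1+\Lambda^2\{2I(\Gamma;x,y)\}^{1/2}. \tag{8}$$

*Step 3: the information in the reports.* Write $D_t$ for the signs of study $t$, $D_{-t}$ for all other signs, and $z=(x,y)$. Any initial segment of the transcript imposes a separate condition on each $D_t$. The studies therefore remain independent given that segment.

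If study $t$ posts the next bit, that bit is conditionally independent of $D_{-t}$. Further conditioning on $D_{-t}$ can thus only increase its mutual information with $z$. The chain rule gives the first of the inequalities
$$I(\Gamma;z)\le\sum_tI(\Gamma;z\mid D_{-t}),\qquad\sum_tI(\Gamma;D_t\mid D_{-t})\le KB\log2. \tag{9}$$
The second holds because each bit contributes only to the term of the study that posts it.

Take $t\in\mathcal A$, the other case being symmetric, and condition on $D_{-t}$. Then $y$ is independent of everything else. The pairs $(D_{tj},x_j)$ are independent across cubes, where $D_{tj}$ denotes the study's signs in cube $j$.

The probability of $x_j=1$ given $D_{tj}$ lies in $[1/4,3/4]$ and varies by at most $2\ell/\Lambda$. Put $G_j=(\Gamma,D_{t1},\dots,D_{t,j-1})$. Bounding binary divergence by chi-squared divergence, and then using Pinsker's inequality, gives
$$I(x_j;G_j)\lesssim\frac{\ell^2}{\Lambda^2}E\big\|\mathrm{law}(D_{tj}\mid G_j)-\mathrm{law}(D_{tj})\big\|_{TV}^2\lesssim\frac{\ell^2}{\Lambda^2}I(D_{tj};G_j).$$
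By data processing and the chain rule,
$$I(\Gamma;x)\le\sum_jI(x_j;G_j),\qquad\sum_jI(D_{tj};G_j)=I(\Gamma;D_t).$$
Averaging over $D_{-t}$ and using (9), we obtain $I(\Gamma;z)\lesssim\ell^2KB/\Lambda^2$.

*Step 4: conclusion.* Substitute this bound in (8) and integrate the derivative over $u\in[0,b]$. Given the design, the total variation distance is at most a constant times
$$\delta\,(J+\ell^4KBn/k)^{1/2}.$$
Averaging over designs gives a bound of order
$$\{\ell^{1/2}(N+\ell^4KB)/k\}^{1/2}+o(1).$$
For $k\asymp k_n/\ell^5$, this tends to zero whenever $N\le\ell^{-10}k_n$ and $KB\le2\ell^{-10}k_n$. ∎

#### S3.5 Proof of Theorem 2(ii)

By S3.4, we may assume $B\le2\ell^{-10}N^{1-2\alpha_1/d}$. Since $B\ge1$, this implies $\alpha_1<d/2$.

We need a standard inequality, of the type used by Barnes et al. (2020). Suppose $\eta_j$ are independent centered variables bounded by $c_*$, and $\Gamma$ takes at most $2^B$ values. Then
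$$\sum_jE\{E(\eta_j\mid\Gamma)\}^2\le2c_*^2B\log2. \tag{10}$$
To verify it, take a value of $\Gamma$ with probability $p$ and conditional mean vector $v$. Jensen's inequality and Hoeffding's lemma give
$$p\exp(|v|^2/c_*^2)\le E\exp(v^\top\eta/c_*^2)\le\exp\{|v|^2/(2c_*^2)\}.$$
Thus $|v|^2\le2c_*^2\log(1/p)$, and averaging proves (10).

*Step 1: one study at a time.* Let $\Gamma_t$ be the report of study $t$. Let $s_t$ be the conditional expectation of that study's score for $u$, given $(\sigma,\Gamma_t)$. Given $\sigma$, the studies and their reports are independent, and each $s_t$ is centered. For $F(\Gamma)\in[0,1]$, it follows that
$$\Big|\frac d{du}E_uF\Big|\le\Big(\sum_tEs_t^2\Big)^{1/2}.$$
Apply (6) within each study. The terms $R_j$ contribute $O(a^2J)$ to $\sum_tEs_t^2$. We claim that, in each study,
$$E\Big\{E\Big(\sum_j\xi_j\,\Big|\,\sigma,\Gamma_t\Big)\Big\}^2\lesssim\ell^2B. \tag{11}$$

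*Step 2: proof of (11).* Each cube contains at most $\ell$ units of the study, and $a\ell\le1/4$. Hence $1/2\le p_j\le2$ and $|\xi_jp_j|\lesssim\ell$.

We split off a component of the data that is independent of $\sigma$, adapting the use of common randomness in Hadar et al. (2019, §8). Generate the signs by first tossing an independent fair coin $T_j$ for each cube. If $T_j=0$, use uniform signs. If $T_j=1$, use the density $2p_j-1$. This reproduces the correct law. Define
$$\eta_j=2\cdot1\{T_j=0\}\,\xi_jp_j.$$
Since $\Pr(T_j=0\mid\sigma,\text{signs})=1/(2p_j)$, we have $E(\eta_j\mid\sigma,\text{signs})=\xi_j$.

Let $\mathcal G$ record all coins, together with $\sigma_j$ and the signs in the cubes with $T_j=1$. By Jensen's inequality, the left side of (11) is at most $E(\sum_jv_j)^2$, where
$$v_j=E(\eta_j\mid\sigma,\mathcal G,\Gamma_t).$$

Given $\mathcal G$, the remaining coordinates of $\sigma$ and the remaining signs are all independent and uniform. In particular, those coordinates are independent of $\Gamma_t$. Each $v_j$ depends on them only through $\sigma_j$. By the first centering property in S3.3, its average over $\sigma_j$ is zero. Therefore $E(\sum_jv_j)^2=\sum_jEv_j^2$.

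Given $(\sigma,\mathcal G)$, the $\eta_j$ are independent and bounded by $O(\ell)$. They are centered by the second centering property. Inequality (10) now proves (11).

*Step 3: conclusion.* Given the design, the total variation distance is at most a constant times $b(a^2J+\ell^2KB)^{1/2}$. Averaging over designs gives a bound of order
$$\Big\{\ell^{1/2}\Big(\frac Nk+\frac{\ell^4Bk^{2\alpha_1/d}}N\Big)\Big\}^{1/2}+o(1).$$
This tends to zero for $k\asymp N\ell$, which is an admissible resolution in S3.1. ∎

### S4 Proof of Corollary 1

For $N\ge\ell^Ck_n$, Theorem 1(i) requires only $O(\ell)$ bits. For smaller $N$, up to powers of $\ell$,
$$\frac{k_n}K=\frac{k_nN}n\le n^{(d-s)/s},\qquad N^{1-2\alpha_i/d}\le n^{(d/2-\alpha_i)_+/s}.$$
Theorems 2(i) and 3(i) therefore give the upper exponents
$$\frac{\max\{0,\ d-s,\ d/2-\alpha_i\}}s,$$
with $i=1$ and $i=2$ respectively, and only logarithmic additional factors.

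For $i=1$, this is the stated value of $\kappa_{\rm ind}$. For $i=2$, it is $(d-s)_+/s$, because $d/2-\alpha_2>0$ implies $d-s>d/2-\alpha_2$.

For the lower bounds, choose a sequence with $N\asymp\ell^{-C-1}k_n$. Along it, Theorems 2(ii) and 3(ii) exclude every smaller positive exponent. ∎
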